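# Control Barriers under Bayesian Conditioning: A Short Safety Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the main result of Dhiman, Khojasteh, Franceschetti, and Atanasov. It states that a second order cone program (SOCP), solved in continuous time, keeps a random control-affine system of arbitrary relative degree safe with a prescribed probability $p$. The published proof invokes Cantelli's inequality and establishes a chance constraint at a single instant. We obtain that constraint from one application of the Cauchy–Schwarz inequality. We then prove the statement about trajectories, with no tail bound, when the SOCP uses the exact posterior given the noise-free state history. Under the usual conditions on the barrier gains and the initial state, a closed-loop trajectory along which the SOCP is feasible is safe with probability one. Some hypothesis on the posterior is necessary: for periodic model updates, every relative degree, and every $p$, we construct a Gaussian process system that leaves the safe set almost surely.

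**Index Terms**—Control barrier function, Bayesian learning, chance constraint, high relative degree, second order cone program.

## I. Introduction

A controller that learns its model during operation has to respect safety constraints while the model is still uncertain. Control barrier functions (CBFs) reduce safety to an inequality that is affine in the input [2], [3]. For random dynamics, Dhiman et al. [1] require the mean of this barrier condition to be at least $\sqrt{p/(1-p)}$ times its standard deviation, which gives an SOCP. Their main result [1, Prop. 6] asserts that, for any relative degree, solving this SOCP in continuous time keeps the trajectory safe with probability $p$.

The proof in [1, Apps. E and F] shows that the barrier condition holds with probability at least $p$ at a given instant. It does not pass from instants to trajectories, and this step depends on which posterior supplies the moments. In [1], the posterior is conditioned on the states at the control times, which are observed without noise. If the control times fill the time axis, the data contain the entire state history. One may also read the statement as recomputing the input continuously while updating the model only at discrete times.

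This paper makes three **contributions**. First, we prove the instantaneous guarantee in full generality with one chain of inequalities (Prop. 1). Second, for the posterior given the state history, we prove the trajectory guarantee with $p$ improved to one (Prop. 2). As in [1], we assume feasibility, existence of the closed loop, and the standard conditions on the gains and the initial state. The idea is that the barrier condition along a trajectory is a combination of derivatives of an observed signal, so it equals its own posterior mean. For relative degree one, exact conditioning on the current state suffices under an integrability condition (Prop. 3). Third, we show that the trajectory guarantee is false for periodic model updates (Prop. 4), so no proof can cover that reading.

## II. Related Work

The Cantelli argument appears in [4] and [1]. Long et al. [5, Prop. IV.3] use it for uncertain barrier functions, and Mestres et al. [6] use it in discrete time. Calafiore and El Ghaoui [7] showed that the constant $\sqrt{p/(1-p)}$ is exact when only two moments are known. Our proof of Prop. 1 is the classical second-moment argument, which is also a textbook route to Cantelli's inequality [8, App. A]. We claim no new inequality. Applying the argument directly to the cone constraint only removes the cited tail bound and the choice of its parameter.

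The main simplification concerns trajectories. Existing guarantees for learned dynamics typically use a confidence bound that holds at all states simultaneously, as in Castañeda et al. [9] and Leung and Paré [10]. That route needs a uniform error estimate and a constant in the constraint chosen to match it. Prop. 2 needs neither, although it requires continuous conditioning, which those results do not. We know of no earlier proof of the trajectory statement for the SOCP of [1].

The last step of our proof is the cascade of Nguyen and Sreenath [2]. Recovering unknown dynamics from recent output derivatives is the idea behind model-free control [11], which Michel et al. [12] combine with CBFs. The distinction between pointwise and finite-horizon guarantees is known, see for example [13]. So, Clark, and Fan [14] show that a barrier condition on the drift does not give almost sure safety under Brownian noise. There is no conflict with Prop. 2, because our trajectories are absolutely continuous.

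## III. Problem Statement

Consider the system

$$\dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u=F(\mathbf x)\underline{\mathbf u},\qquad F=[f\;\;g],\quad \underline{\mathbf u}=\begin{bmatrix}1\\ \mathbf u\end{bmatrix},\tag{1}$$

with state $\mathbf x\in\mathcal X\subset\mathbb R^n$ and input $\mathbf u\in\mathcal U\subset\mathbb R^m$. The function $F$ is random, with locally Lipschitz samples, and need not be Gaussian. A known function $h$ defines the safe set $\mathcal C=\{\mathbf x\in\mathcal X: h(\mathbf x)\ge0\}$.

### A. Notation

We write $\mathcal L_f$ for the Lie derivative along $f$, $D$ for differentiation in one variable, and $\mathbf 1_E$ for the indicator of an event $E$. The abbreviation "a.e." refers to time and "a.s." to probability. All $\sigma$-fields contain the null sets.

### B. Safety with Known Dynamics

Let the relative degree be $r\ge1$. In particular, $\mathcal L_f^ih$ is continuously differentiable for $i\le r-1$, and $\mathcal L_g\mathcal L_f^ih=0$ for $i\le r-2$. Given gains $k_1,\dots,k_r$, the control barrier condition is

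$$\mathrm{CBC}(\mathbf x,\mathbf u)=\mathcal L_f^rh(\mathbf x)+\sum_{i=1}^{r}k_i\mathcal L_f^{i-1}h(\mathbf x)+\mathcal L_g\mathcal L_f^{r-1}h(\mathbf x)\,\mathbf u=\mathbf b(\mathbf x)^\top\underline{\mathbf u},$$

where the last equality defines $\mathbf b(\mathbf x)\in\mathbb R^{1+m}$. We use the design conditions that [1] imports from [2, Thm. 2], also presented in [3, Sec. IV-B].

**Assumption 1.** The gains satisfy $D^r+\sum_{i=1}^rk_iD^{i-1}=\prod_{i=1}^r(D+\lambda_i)$ for constants $\lambda_i>0$. The functions $\nu_0=h$ and $\nu_i=\mathcal L_f\nu_{i-1}+\lambda_i\nu_{i-1}$ satisfy $\nu_i(\mathbf x(0))\ge0$ for $0\le i<r$.

Along a locally absolutely continuous solution of (1), put $\psi_i(t)=\nu_i(\mathbf x(t))$ for $i<r$, and $\psi_r(t)=\mathrm{CBC}(\mathbf x(t),\mathbf u(t))$. Then $\psi_0,\dots,\psi_{r-1}$ are locally absolutely continuous, and the chain rule gives

$$\psi_i=\dot\psi_{i-1}+\lambda_i\psi_{i-1}\quad\text{a.e.},\qquad 1\le i\le r.\tag{2}$$

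For $i<r$ the function $\psi_i$ is continuous, so (2) holds at every $t>0$.

### C. Safety with Unknown Dynamics

For random $F$, the conditions above are imposed on almost every sample. Fix $p\in(0,1)$, a margin $\zeta\ge0$, and $c=\sqrt{p/(1-p)}$. Let $\mathbf e$ be the posterior mean of $\mathbf b(\mathbf x)$, and let $\mathbf V^\top\mathbf V$ be its posterior covariance. Both are assumed finite. With a weight matrix $\mathbf R(\mathbf x)$, the controller of [1, Prop. 6] solves

$$\min_{y\in\mathbb R,\ \mathbf u\in\mathcal U}\ y\qquad\text{s.t.}\quad \|\mathbf R(\mathbf x)\mathbf u\|\le y,\qquad \mathbf e^\top\underline{\mathbf u}-\zeta\ge c\,\|\mathbf V\underline{\mathbf u}\|.\tag{3}$$

**Definition 1.** Let $\mathcal G_t$ be the $\sigma$-field of the data at time $t\in[0,T)$, where $T\le\infty$. A *closed loop* is a jointly measurable process $(\mathbf x(t),\mathbf u(t))$ with two properties:

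1. Almost surely, $\mathbf x$ is locally absolutely continuous and satisfies (1) a.e.
2. For each $t$, the input $\mathbf u(t)$ is $\mathcal G_t$-measurable and a.s. feasible for (3), with $\mathbf e=\mathbf e_t$ and $\mathbf V=\mathbf V_t$ computed from the law of $\mathbf b(\mathbf x(t))$ given $\mathcal G_t$.

**Problem 1.** Show that every input feasible for (3) satisfies $\mathbb P(\mathrm{CBC}(\mathbf x,\mathbf u)\ge\zeta)\ge p$ under the posterior.

**Problem 2.** Decide whether a closed loop satisfies $\mathbb P(\mathbf x(t)\in\mathcal C\text{ for all }t<T)\ge p$.

Problem 1 is what the proof of [1, Prop. 6] establishes. The inequality in Problem 2 is what its statement asserts.

## IV. Probabilistic Safety for Arbitrary Relative Degree

### A. Safety at an Instant

The cone constraint says that the mean of $\mathrm{CBC}-\zeta$ is at least $\sqrt p$ times its root mean square. In this form, Problem 1 is immediate.

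**Proposition 1.** *Fix $\mathbf x$ and any law under which $\mathbf b(\mathbf x)$ has finite mean $\mathbf e$ and covariance $\mathbf V^\top\mathbf V$. Every $\mathbf u$ feasible for (3) satisfies $\mathbb P(\mathrm{CBC}(\mathbf x,\mathbf u)\ge\zeta)\ge p$.*

*Proof.* Let $Z=\mathbf b(\mathbf x)^\top\underline{\mathbf u}-\zeta$. The constraint reads $\mathbb EZ\ge c\sqrt{\operatorname{Var}Z}$. Thus $\mathbb EZ\ge0$ and $p\operatorname{Var}Z\le(1-p)(\mathbb EZ)^2$. Adding $p(\mathbb EZ)^2$ to both sides and then using Cauchy–Schwarz,

$$p\,\mathbb E[Z^2]\le(\mathbb EZ)^2\le\big(\mathbb E[Z\,\mathbf 1_{Z\ge0}]\big)^2\le\mathbb E[Z^2]\;\mathbb P(Z\ge0).$$

If $\mathbb E[Z^2]>0$, divide by it. Otherwise $Z=0$ a.s., and $\mathbb P(Z\ge0)=1$. ∎

The proof applies to any random affine function of the decision variables. It therefore also covers the probabilistic Lyapunov constraints of [1].

### B. Safety along the Trajectory

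The next proposition is [1, Prop. 6] with both the input and the posterior updated in continuous time. Its proof does not use Prop. 1.

**Proposition 2.** *Let $r\ge1$ and let Assumption 1 hold. Consider a closed loop whose data contain the state history, meaning that $\mathbf x(s)$ is $\mathcal G_t$-measurable for all $s\le t$. Then*

$$\mathbb P\big(\mathbf x(t)\in\mathcal C\text{ for all }t<T\big)=1.$$

*Proof.* Take the derivatives in (2) from the left. This expresses $\psi_r(t)$ through the values $\psi_0(s)=h(\mathbf x(s))$ with $s\le t$. Hence $\psi_r(t)$ is $\mathcal G_t$-measurable for a.e. $t$. For each such $t$, the constraint in (3) gives

$$\psi_r(t)=\mathbb E[\psi_r(t)\mid\mathcal G_t]=\mathbf e_t^\top\underline{\mathbf u}(t)\ge\zeta\ge0\quad\text{a.s.}$$

By Fubini's theorem, almost every path has $\psi_r\ge0$ a.e. Integrating (2) yields

$$e^{\lambda_it}\psi_{i-1}(t)=\psi_{i-1}(0)+\int_0^te^{\lambda_is}\psi_i(s)\,ds.\tag{4}$$

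Since $\psi_{i-1}(0)\ge0$, applying (4) for $i=r,\dots,1$ gives $\psi_0(t)\ge0$ for all $t<T$. ∎

*Remark 1 (measurability).* Here is the first step in detail. Let $\mathcal H_t\subset\mathcal G_t$ be generated by the states up to time $t$. For $t>0$, define

$$\hat\psi_i(t)=\lambda_i\psi_{i-1}(t)+\limsup_{j\to\infty}\,j\big(\psi_{i-1}(t)-\psi_{i-1}(t-1/j)\big),$$

where $j$ runs over the integers. If $\psi_{i-1}$ is adapted to $(\mathcal H_t)_{t>0}$, so is $\hat\psi_i$. Now $\psi_0$ is adapted, and $\hat\psi_i=\psi_i$ for $i<r$. Thus $\hat\psi_r$ is adapted. The processes $\hat\psi_r$ and $\psi_r$ are jointly measurable and agree a.e. on almost every path. By Fubini's theorem, they agree a.s. for a.e. $t$.

*Remark 2 (scope).* The proof uses only $\mathbf e_t^\top\underline{\mathbf u}(t)\ge0$. It is unaffected by the cost, by additional constraints, or by replacing $c$ with any nonnegative constant. It also shows that continuous conditioning is an idealization: the posterior variance of the barrier condition at the applied input vanishes at almost every time. Existence of the closed loop is a hypothesis, as in [1]. Sec. VI gives a system for which it holds.

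## V. Special Case: Conditioning on the Current State

The history is not needed if the data determine $\psi_{r-1}(t)$. For $r=1$, this holds whenever $\mathbf x(t)$ is $\mathcal G_t$-measurable. The same is true for $r=2$ when $\mathcal L_fh$ is a known function, as for a position constraint with known kinematics. The proof is the standard truncation argument for differential inequalities, taken in expectation.

**Proposition 3.** *Let Assumption 1 hold. Consider a closed loop such that, for every $t<T$, the variable $\psi_{r-1}(t)$ is $\mathcal G_t$-measurable and $\mathbb E\int_0^t|\psi_r(s)|\,ds<\infty$. Then, almost surely, $\mathbf x(t)\in\mathcal C$ for all $t<T$.*

*Proof.* Write $\psi=\psi_{r-1}$. The function $\min\{\psi,0\}$ is locally absolutely continuous, vanishes at $t=0$, and has derivative $\mathbf 1_{\psi<0}\,\dot\psi$ a.e. Where $\psi<0$, (2) gives $\dot\psi\ge\psi_r$ a.e. By Fubini's theorem and the tower property,

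$$\mathbb E\min\{\psi(t),0\}\ge\int_0^t\mathbb E\Big[\mathbf 1_{\psi(s)<0}\;\mathbb E[\psi_r(s)\mid\mathcal G_s]\Big]ds\ge0.$$

So $\psi(t)\ge0$ a.s. for each $t$, and by continuity for all $t$ simultaneously. Now apply (4) for $i=r-1,\dots,1$. ∎

The moments here must be conditioned on $\mathbf x(t)$. Evaluating an earlier posterior at the point $\mathbf x(t)$ is a different operation, because the state reached carries information about $F$.

## VI. Counterexample: Periodic Model Updates

Suppose that (3) is solved at every instant, but the posterior uses only samples of $(\mathbf x,\mathbf u,\dot{\mathbf x})$ taken at times $0,\tau,2\tau,\dots$. The derivative samples may carry independent noise. Following [1], we call $F$ a matrix variate Gaussian process if $\operatorname{vec}F$ is a Gaussian process with covariance $\mathbf B(\mathbf x,\mathbf x')\otimes\mathbf A$.

**Proposition 4.** *For every $r\ge1$, $p\in(0,1)$, $\zeta\ge0$, and $\tau>0$, there is a matrix variate Gaussian process system, with smooth samples and $\mathbf A$ of rank one, that has the following properties under periodic updates. It has relative degree $r$ and satisfies Assumption 1. The program (3) is always feasible and defines a bounded Lipschitz feedback. The trajectory leaves $\mathcal C$ in finite time almost surely.*

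*Proof.* We hide the uncertainty between the samples. Let $\varphi$ be a smooth function that vanishes outside $(0,\tau)$ and has $\varphi(\tau/2)=1$. With independent standard Gaussian variables $\theta_j$, put

$$w(s)=\sum_{j\ge0}\theta_j\,\varphi(s-j\tau).$$

Take $\mathbf x=(z_0,\dots,z_r)\in\mathbb R^{r+1}$, $\mathbf x(0)=(0,1,\dots,1)$, $h=z_1$, $\mathcal U=\mathbb R$, $\mathbf R=1$, and all $\lambda_i=1$. Writing $z_{r+1}=u$, let

$$\dot z_0=1,\qquad \dot z_1=-z_1+z_2+(D+1)w(z_0),\qquad \dot z_i=-z_i+z_{i+1}\quad(2\le i\le r).$$

Only one entry of $F$ is random, so the covariance has the required form. The relative degree is $r$, and

$$\nu_i(\mathbf x)=z_{i+1}+(D+1)^iw(z_0)\quad(1\le i<r),\qquad \mathrm{CBC}(\mathbf x,u)=u+(D+1)^rw(z_0).$$

All derivatives of $w$ vanish at $0$. Hence $\nu_i(\mathbf x(0))=1$ for $0\le i<r$, and Assumption 1 holds.

Under the prior, the barrier condition has mean $u$ and standard deviation $\sigma(z_0)$, where $\sigma(s)=\sum_{j\ge0}|(D+1)^r\varphi(s-j\tau)|$. The solution of (3) is therefore $u=\zeta+c\,\sigma(z_0)$, which is bounded and Lipschitz.

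Since $z_0(t)=t$, this input is deterministic. The variables $v_1=z_1-w(t)$ and $v_i=z_i$ for $2\le i\le r+1$ satisfy $\dot v_i=-v_i+v_{i+1}$ and $v_i(0)=1$ for $1\le i\le r$. They are thus deterministic and bounded above by $M=\max\{1,\sup_t u(t)\}$.

At the times $j\tau$, both $w$ and $Dw$ vanish, so $\mathbf x$, $u$, and $\dot{\mathbf x}$ are deterministic there. The data are independent of $F$, and every posterior equals the prior. Consequently, the same feedback solves (3) at all times.

Finally, $h(\mathbf x(j\tau+\tau/2))\le M+\theta_j$. The probability of remaining in $\mathcal C$ on $[0,N\tau]$ is at most $\mathbb P(\theta_0\ge-M)^N$, which tends to zero as $N\to\infty$. ∎

The instantaneous guarantee of Prop. 1 holds throughout this example. The trajectory guarantee already fails on a sufficiently long finite horizon.

*Remark 3.* The same system illustrates Prop. 2. If the data contain all past states and inputs, they determine $(D+1)w$ on $(0,t)$, and hence $(D+1)^rw(t)$. The solution of (3) becomes $u(t)=\max\{0,\ \zeta-(D+1)^rw(t)\}$. This input is continuous, and the resulting closed loop exists for all time and is safe.

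## VII. Conclusion

The chance constraint behind [1, Prop. 6] follows from one use of the Cauchy–Schwarz inequality. When the posterior is conditioned on the state history, the barrier condition equals its posterior mean at almost every time, so every closed loop satisfying Assumption 1 is safe almost surely. With periodic model updates, the trajectory guarantee can fail for any period and any $p$. The regression and self-triggering results of [1] are separate statements and were not treated here. General conditions for the existence of the continuously conditioned closed loop are left for future work.
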